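\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\begin{document}

\title{Composite Learning Control Under Interval\\Excitation: A Stability Proof From One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model reference composite learning control (MRCLC) achieves parameter convergence when the regressor is exciting on just one time interval. The stability theorem of Pan, Pan and Yu concerns affine nonlinear systems with matched, linearly parameterized uncertainty, a known bound on the parameters, and an exactly computed prediction error. Its proof imports the theory of projected adaptive laws and treats boundedness and convergence in two stages. This paper derives the theorem, under the same idealization and with the same rate, from one identity: the rate of decrease of an exponentially weighted Lyapunov function is a sum of three nonnegative terms. The Lyapunov function is the classical one, but no projection lemma, invariant set or stability theorem is used, and the initial estimate need not lie in the projection ball. The resulting bounds are evaluated for an inverted pendulum.
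\end{abstract}

\section{Introduction}

In \emph{model reference adaptive control} (MRAC), controller parameters are adjusted online so that an uncertain plant follows a reference model. Its analysis by a quadratic Lyapunov function goes back to Parks \cite{Parks}. \emph{Composite adaptation} adds a prediction error to the update law \cite{Slotine}. In both schemes, the standard guarantees of parameter convergence require persistent excitation \cite{Ioannou}. \emph{Concurrent learning} avoids this requirement by reusing recorded data \cite{Chowdhary}. The \emph{model reference composite learning control} (MRCLC) of Pan, Pan and Yu \cite{Pan} stores a moving-window integral instead. Their main theorem gives bounded signals and exponentially convergent errors under interval excitation (IE).

The proof in \cite{Pan} quotes the results of \cite{Ioannou} on projected laws. These show that an estimate starting in a prescribed convex set stays there, and then use the geometry of its boundary. Boundedness and convergence are then obtained in two stages. Parikh, Kamalapurkar and Dixon \cite{Parikh} study a related law without projection. They also use two stages, each invoking a Lyapunov theorem, and join them into a bound valid for all times. More recently, Patil \cite{Patil} has written the dissipation identity for a fixed stored-data matrix in geometric form. There the projection is a normal-cone reaction, which again presupposes that the estimate lies in the constraint set.

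This paper shows that neither the confinement of the estimate nor the two stages are needed. The projection is read as a leakage term, whose sign is favourable everywhere in parameter space, and one weighted identity then yields the whole theorem. The setting is that of \cite{Pan}: the uncertainty is matched and linearly parameterized, the true parameters lie in a known ball, the prediction error is exact, and local existence of solutions is taken for granted. The rate of \cite{Pan} is retained, and its hypothesis on the initial estimate is dropped.

The individual devices are not new. The Lyapunov function and the cancellation of its cross term are classical \cite{Parks,Ioannou}. The leakage form of the projection is used in binary MRAC (see, e.g., \cite{Rodrigues}), the sign argument is the one for the switching $\sigma$-modification of Ioannou and Tsakalis \cite{Tsakalis}, and the weight is the usual integrating factor. The original proof is already short, and the present one is still a Lyapunov computation. Its gain is that the auxiliary results, and the hypothesis that served them, disappear.

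Throughout, $\|\cdot\|$ is the Euclidean norm and $\Omega_c$ is the closed ball of radius $c$ about the origin. For symmetric matrices, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues, and $M\geq M'$ means that $M-M'$ is positive semidefinite.

\section{Problem Formulation}

The plant and the reference model are those of \cite{Pan}:
\begin{align}
\dot{\mathbf x} &= \Lambda\mathbf x+\bm b\big(W^{*T}\Phi(\mathbf x)+u\big),\label{plant}\\
\dot{\mathbf x}_r &= A_r\mathbf x_r+\bm b_r r.\label{model}
\end{align}
Here $\mathbf x,\mathbf x_r\in\mathbb R^n$, $u\in\mathbb R$, $\bm b=[0,\dots,0,1]^T$, $A_r$ is Hurwitz, and $r$ is bounded. The unknown constant vector $W^*\in\mathbb R^N$ satisfies $\|W^*\|\leq c_w$ for a known $c_w>0$. The known regressor $\Phi:\mathbb R^n\to\mathbb R^N$ is Borel measurable and bounded on bounded sets, as is tacit in \cite{Pan}. For a window length $\tau_d>0$, let
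\begin{equation}\label{gram}
\Theta(t):=\int_{\max\{t-\tau_d,0\}}^{t}\Phi(\mathbf x(\tau))\Phi^T(\mathbf x(\tau))\,d\tau\;\geq 0.
\end{equation}

\textbf{Definition 1} \cite{Chowdhary,Pan}: The regressor satisfies the IE condition at time $T_e\geq\tau_d$ with level $\sigma>0$ if $\Theta(T_e)\geq\sigma I$.

Given an estimate $\hat W$ of $W^*$, write $\mathbf e:=\mathbf x-\mathbf x_r$ and $\tilde W:=W^*-\hat W$. The aim is to show that, under IE, the controller below keeps all signals bounded and drives $\mathbf e$ and $\tilde W$ to zero exponentially. Solutions are locally absolutely continuous and satisfy the differential equations almost everywhere.

\section{Composite Learning Control Analysis}

\subsection{Review of Previous Results}

With $\mathbf x_{re}:=[\mathbf x_r^T,r]^T$, the control law is
\begin{equation}\label{control}
u=-\bm k_e^T\mathbf e+\bm k_r^T\mathbf x_{re}-\hat W^T\Phi(\mathbf x).
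\end{equation}
The gains are chosen so that $A:=\Lambda-\bm b\bm k_e^T$ is Hurwitz and
\begin{equation}\label{match}
\bm b\bm k_r^T\mathbf x_{re}=(A_r-\Lambda)\mathbf x_r+\bm b_r r.
\end{equation}
Subtracting (\ref{model}) from (\ref{plant}) then gives
\begin{equation}\label{error}
\dot{\mathbf e}=A\mathbf e+\bm b\tilde W^T\Phi(\mathbf x).
\end{equation}
The design also fixes symmetric matrices $P,Q>0$ with
\begin{equation}\label{lyap}
A^TP+PA=-Q.
\end{equation}

MRCLC freezes the window at time $T_e$. It uses $\Theta_e(t):=\Theta(\min\{t,T_e\})$ and the prediction error $\bm\epsilon:=\Theta_e\tilde W$. In \cite{Pan}, $T_e$ is a time at which $\lambda_{\min}(\Theta)$ is largest; here any time of IE is allowed. To compute $\bm\epsilon$ from data, \cite{Pan} estimates $\dot e_n$ by a stable linear filter driven by the last component $e_n$ of $\mathbf e$, and assumes in its theorem that this estimate is exact. The same assumption is made here.

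For gains $\gamma,k_w>0$, the learning law is
\begin{equation}\label{law}
\dot{\hat W}=\gamma(\bm v-\mu\hat W),\qquad
\bm v:=\mathbf e^TP\bm b\,\Phi(\mathbf x)+k_w\bm\epsilon,
\end{equation}
where
\begin{equation}\label{mu}
\mu:=\begin{cases}
\hat W^T\bm v/\|\hat W\|^2, & \|\hat W\|\geq c_w \text{ and } \hat W^T\bm v>0,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
This is exactly the projected law of \cite{Pan}, with the coefficient of $\hat W$ given a name. Finally, set
\begin{align}
V&:=\mathbf e^TP\mathbf e/2+\|\tilde W\|^2/(2\gamma),\label{V}\\
k_s&:=\min\{\lambda_{\min}(Q)/\lambda_{\max}(P),\;2\gamma k_w\sigma\}.\label{ks}
\end{align}
Theorem 1 of \cite{Pan} asserts that IE and $\hat W(0)\in\Omega_{c_w}$ imply boundedness of all closed-loop signals and exponential convergence of both errors after $T_e$. Its proof gives the rate $k_s$ for $V$. The theorem below contains these statements.

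\subsection{Stability From One Identity}

Define the weight
\begin{equation}\label{rho}
\rho(t):=\exp\big(k_s\max\{t-T_e,0\}\big).
\end{equation}

\textbf{Theorem 1}: Let the plant (\ref{plant}), under the assumptions of Section II, be controlled by (\ref{control}) and (\ref{law}), with $A$ Hurwitz, $\bm k_r$ satisfying (\ref{match}), and exact prediction error $\bm\epsilon=\Theta_e\tilde W$. The initial values $\mathbf e(0)$ and $\hat W(0)$ are arbitrary. Along every solution with $\Theta(T_e)\geq\sigma I$, where $\sigma>0$, the function $\rho V$ is nonincreasing. Consequently, for $t\geq0$,
\begin{equation}\label{bound}
\lambda_{\min}(P)\|\mathbf e(t)\|^2+\|\tilde W(t)\|^2/\gamma\leq 2V(0)/\rho(t),
\end{equation}
so $\mathbf e$ and $\tilde W$ converge to zero exponentially on $t\geq T_e$, and all closed-loop signals are bounded.

\emph{Proof:} We have $\dot\rho=\kappa\rho$, where $\kappa=0$ before $T_e$ and $\kappa=k_s$ after it. By (\ref{error})--(\ref{law}), almost everywhere,
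\begin{equation*}
\dot V=-\mathbf e^TQ\mathbf e/2+\tilde W^T\big(\mathbf e^TP\bm b\,\Phi-\bm v+\mu\hat W\big).
\end{equation*}
Inserting $\bm v$ cancels the term in $\Phi$, and therefore
\begin{align}
-\frac{2}{\rho}\,\frac{d}{dt}(\rho V)={}&\mathbf e^T(Q-\kappa P)\mathbf e\notag\\
&+\tilde W^T\big(2k_w\Theta_e-(\kappa/\gamma)I\big)\tilde W\notag\\
&+2\mu\big(\|\hat W\|^2-W^{*T}\hat W\big).\label{identity}
\end{align}
The first two terms are nonnegative by (\ref{ks}), since $\Theta_e\geq0$ always and $\Theta_e\geq\sigma I$ whenever $\kappa\neq0$. The third is nonnegative by the Cauchy--Schwarz inequality, since $\mu\neq0$ forces $\mu>0$ and $\|\hat W\|\geq c_w\geq\|W^*\|$. Hence the locally absolutely continuous function $\rho V$ is nonincreasing, and (\ref{bound}) follows from $\rho(0)=1$.

As $\rho\geq1$, both $\mathbf e$ and $\tilde W$ are bounded. So are $\mathbf x_r$ and the filter states, which come from stable linear systems with bounded inputs. The definitions then bound $\mathbf x$, $\hat W$, $\Phi$, $\Theta_e$, $\bm\epsilon$, $\bm v$ and $u$ in turn. \hfill$\Box$

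\textbf{Remark 1}: The proof is valid on any interval of existence $[0,T)$, with bounds independent of $T$, and it needs no excitation if $T\leq T_e$. It also bounds $\dot{\mathbf e}$ and $\dot{\hat W}$, because $\|\bm v-\mu\hat W\|\leq\|\bm v\|$. If $T$ is finite, the solution thus has a limit at $T$, so finite escape cannot occur.

\textbf{Remark 2}: The invariance of $\Omega_{c_w}$ is not hidden in the argument. The derivation of (\ref{bound}) uses only that $\mu\geq0$ and that $\mu=0$ when $\|\hat W\|<c_w$. It therefore applies unchanged to $\mu\equiv0$ and to the switching $\sigma$-modification \cite{Tsakalis} with threshold $c_w$, although neither law confines $\hat W$ to the ball. Likewise, it uses only that $\Theta_e\geq0$, with $\Theta_e\geq\sigma I$ after $T_e$. So (\ref{bound}) also holds for the causal rule that stores, at time $t$, a matrix $\Theta(s)$ maximizing $\lambda_{\min}$ over $s\leq t$.

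\section{Application to Inverted Pendulum}

The pendulum in \cite{Chowdhary,Pan} has
\begin{equation*}
\Lambda=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
W^*=\begin{bmatrix}1\\-1\\0.5\end{bmatrix},\quad
\Phi=\begin{bmatrix}\sin x_1\\|x_2|x_2\\\exp(x_1x_2)\end{bmatrix}.
\end{equation*}
Take the reference model and the settings of \cite{Pan}, namely $\bm k_r=[-1,-2,1]^T$, $\bm k_e=[1.5,1.3]^T$, $Q=10I$, $\gamma=3.5$, $k_w=6$, $c_w=5$ and $\mathbf e(0)=\mathbf 0$. Solving (\ref{lyap}) gives
\begin{equation*}
P=\frac1{39}\begin{bmatrix}544&130\\130&250\end{bmatrix},
\end{equation*}
whose eigenvalues $(397\pm\sqrt{38509})/39$ are approximately $15.211$ and $5.148$. Thus $k_s\geq\min\{0.657,\,42\sigma\}$. If the prediction error is exact and IE holds at $T_e$ with level $\sigma$, then (\ref{bound}) yields
\begin{equation*}
\|\tilde W(t)\|\leq\frac{\|\tilde W(0)\|}{\sqrt{\rho(t)}},\qquad
\|\mathbf e(t)\|\leq\frac{0.236\,\|\tilde W(0)\|}{\sqrt{\rho(t)}}
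\end{equation*}
for all $t\geq0$. These bounds include initial estimates with $\|\hat W(0)\|>5$, which the theorem of \cite{Pan} excludes.

\section{Conclusion}

The stability theorem for MRCLC under IE follows from the signs of the three terms in (\ref{identity}). The proof needs no theory of projected laws, keeps the original rate, and allows any initial estimate. As in \cite{Pan}, the prediction error is assumed exact, so the effect of the error in the derivative filter is not covered.

\end{document}
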